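\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ok}{\hfill$\blacksquare$}

\begin{document}
\title{A two-thirds law for the delay margin of linear feedback in fast-sampled systems with multiplicative input noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to leading order as the sampling period $\Delta$ tends to zero, the largest range of unknown constant input delays over which one controller can stabilize a stochastic system in mean square. The plant is any stabilizable linear system with exactly measured state and spectral abscissa $a>0$. Each scalar input crosses its own multi-path channel, with independent random gains, known relative path delays and an unknown latency. With known latencies, the delay margin in time units is asymptotic to $\ln(1/\Delta)/(2a)$, and one nonlinear controller achieves the same without knowing them. We prove that the margin of linear controllers, with arbitrary memory and arbitrary deterministic time variation, is asymptotic to $\ln(1/\Delta)/(3a)$. Linear feedback thus retains exactly two thirds of the margin, for all such plants and channels. The result follows from a necessary and a sufficient stabilization criterion for sets of delays, both stated in terms of one covering number.
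\end{abstract}

\section{Introduction}

Control signals sent over a network arrive late and are corrupted by packet loss or fading. For known delays, the resulting mean-square stabilization problem is well understood. Fading channels were treated in \cite{elia,qi}, a single input delay in \cite{zhang}, and channels with random impulse responses in \cite{li}. For multiple input delays and control-dependent noises, Tan, Zhang, Sui and Wong \cite{tan} obtained Riccati and Lyapunov criteria of the order of the plant.

The authors of \cite{tan} also asked how large a range of delays can be stabilized by a single control law, and how this margin can be computed. Their formula, derived for uncoupled plants, gives the largest delay that can be stabilized by a predictor designed for that delay. It leaves open the case in which one law must serve the entire range.

Without noise, this question has a long history. Linear time-invariant (LTI) controllers have a finite delay margin for exponentially unstable plants \cite{middleton}; see \cite{ringh} for lower bounds and further references. Time variation removes the limitation. One periodic linear controller can stabilize finitely many discrete-time plants \cite{kpt}, or a continuous-time plant over any prescribed interval of delays \cite{miller}. So, for a noise-free plant with an uncertain delay, linear feedback has the same infinite margin as nonlinear feedback. Gaps between the two are known in other settings, such as parametric uncertainty \cite{shakouri} and multiplicative observation noise \cite{ding}. We know of no earlier work that determines the margin of a single linear law under multiplicative input noise.

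We determine this margin under fast sampling. The channel is the multi-path network of \cite[Remark 1]{tan} with an unknown latency, and each scalar input has an independent channel. Let $D_{\max}$ be the margin with known latencies. Let $D_{\rm nl}$ and $D_{\rm lin}$ be the margins of one causal law and of one linear, possibly time-varying, law. For every stabilizable and exponentially unstable plant under state feedback, we prove that
\[
\frac{D_{\rm nl}}{D_{\max}}\to1,\qquad \frac{D_{\rm lin}}{D_{\max}}\to\frac23
\]
as the sampling period $\Delta$ tends to zero with the channel fixed. No decoupling of the plant is assumed. For one input, the corresponding ratio for the time-invariant laws of \cite{tan} tends to zero.

The constant has a simple explanation. During a delay of $h$ time units, an error grows by $e^{ah}$. Spreading a correction over about $1/\Delta$ packets reduces its relative variance to about $\Delta$, so a known delay is tolerable when $\Delta e^{2ah}$ is small. Now the first reaction of a linear law to a disturbance depends on when the disturbance arrives, but not on the delay. That reaction is accurate enough only for delays in an interval of length about $e^{-ah}$. Roughly $e^{ah}$ such intervals must therefore share the arrival times, and it is $\Delta e^{3ah}$ that has to be small.

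Our method has two parts. We first prove that no linear law avoids this sharing. The argument starts from the orthogonal decomposition behind mean-square small-gain theorems \cite{lu}, and then averages a dual recursion over the delays. We next construct a periodic linear law that attains the bound by encoding the delay in the arrival times of its own corrections. Probing within a periodic linear law is an idea from \cite{miller}, and hashing modulo primes is a standard device \cite{karp}. Finally, we apply both criteria to the delay margin.

Notation: $\N_{[i,j]}=\{i,\ldots,j\}$. We write $|\cdot|$ for the Euclidean norm, its operator norm, or the size of a set, and $\|x\|=(\E|x|^2)^{1/2}$. The conjugate transpose of $v$ is $v^*$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $\Delta$ or on the delays.

\section{Problem formulation}

Consider the system
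\begin{equation}\label{sys}
\begin{aligned}
x_{t+1}&=Ax_t+\sum_{j=1}^m b_jy^j_t,\\
y^j_t&=\sum_{\tau=0}^q(\beta_{j\tau}+\omega^{j\tau}_t)\,u^j_{t-d_j-\tau},
\end{aligned}
\end{equation}
with state $x_t\in\R^n$ and scalar inputs $u^j_t$. The noises $\omega_t^{j\tau}$ are mutually independent, with mean zero and finite variances $\sigma_{j\tau}^2$. The latencies $d_j\ge0$ are constant unknown integers. All other parameters are known. Put $B=[b_1\ \cdots\ b_m]$ and $g_j(z)=\sum_\tau\beta_{j\tau}z^\tau$.

\noindent{\bf Assumption 1} $A=e^{\Delta F}$, the continuous-time pair $(F,B)$ is stabilizable, and the largest real part $a$ of an eigenvalue of $F$ is positive.

\noindent{\bf Assumption 2} For every $j$, $g_j(1)\ne0$ and $\sum_\tau\sigma_{j\tau}^2>0$.

Both assumptions hold throughout. The data $F,B,q,\beta_{j\tau},\sigma_{j\tau}$ stay fixed as $\Delta\to0$.

A \emph{causal law} makes $u_t$ a measurable function of $x_0,\ldots,x_t$ and of finitely many initial inputs $u_s$, $s<0$. The law is \emph{linear} if all these functions are linear. With zero initial inputs it then reads
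\begin{equation}\label{lin}
u_t=\sum_{s=0}^tK_{t,s}x_s,
\end{equation}
with arbitrary deterministic matrices $K_{t,s}$. This includes the time-invariant laws admitted in \cite{tan},
\begin{equation}\label{ti}
u_t=K_0x_t+\sum_{\tau=1}^{N}K_\tau u_{t-\tau},
\end{equation}
for every memory length $N$.

\begin{definition}
A law stabilizes the latency vector $(d_1,\ldots,d_m)$ if $\E(|x_t|^2+|u_t|^2)\to0$ for every initial state and all initial inputs. It stabilizes a finite nonempty set $\cD$ of nonnegative integers if it stabilizes every vector in $\cD^m$.
\end{definition}

\begin{definition}
$D_{\max}$ is the supremum of the $D$ such that each vector in $\N_{[0,D]}^m$ is stabilized by a causal law of its own. The margins $D_{\rm nl}$, $D_{\rm lin}$ and $D_{\rm ti}$ are the suprema of the $D$ such that $\N_{[0,D]}$ is stabilized by one causal law, one linear law and one law \eqref{ti}, respectively. An empty supremum is zero.
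\end{definition}

Clearly $D_{\rm ti}\le D_{\rm lin}\le D_{\rm nl}\le D_{\max}$. We address two problems.
\begin{itemize}
\item Find criteria for a set $\cD$ to be stabilized by one linear law.
\item Find the asymptotic values of the margins.
\end{itemize}

\begin{remark}
Sampling $\dot x=Fx+By$ with a zero-order hold gives the input matrix $\Gamma B$, where $\Gamma=\int_0^\Delta e^{sF}ds$. For small $\Delta$, the matrix $\Gamma$ is invertible and commutes with $A$, so $\Gamma^{-1}x$ obeys \eqref{sys}. A path that loses packets with probability $p\in(0,1)$ has $\beta=1-p$ and $\sigma^2=p(1-p)$. For $m=1$, system \eqref{sys} belongs to the class of \cite{tan} and contains its routing network. For $m>1$, our inputs have independent noises, as in \cite{qi}, whereas in \cite{tan} one noise multiplies a whole input vector.
\end{remark}

\section{Main results}

For $h\ge0$, let $\cN(\cD,h)$ be the least number of closed intervals of length $e^{-ah}$ that cover $\Delta\cD=\{\Delta d:d\in\cD\}$. Both criteria concern the quantity
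\begin{equation}\label{load}
\Lambda(\cD,h)=\Delta\,e^{2ah}\,\cN(\cD,h).
\end{equation}

\subsection{Necessary Stabilization Criterion}

Choose $v\neq0$ with $v^*F=\lambda v^*$ and $\operatorname{Re}\lambda=a$, and put $\mu=e^{\lambda\Delta}$. By stabilizability, $\cJ=\{j:v^*b_j\ne0\}$ is nonempty. Let $\Delta$ be small enough that $g_j(1/\mu)\ne0$ for all $j$. For $j\in\cJ$, choose $\tau_j$ with $\sigma_{j\tau_j}>0$, and define
\[
\kappa_j=\frac{|\mu|^{2\tau_j}|g_j(1/\mu)|^2}{\sigma_{j\tau_j}^2},\qquad
\kappa=\sum_{j\in\cJ}\kappa_j .
\]
The number $\kappa$ stays bounded as $\Delta\to0$. We begin with a non-asymptotic bound.

\begin{lemma}\label{lem:conv}
Let $D\ge1$, $W\ge0$ and $\emptyset\neq\cE\subset\N_{[D,D+W]}$.

a) If one linear law stabilizes $(d,\ldots,d)$ for every $d\in\cE$, then for every $\alpha>0$,
\begin{equation}\label{conv}
|\mu|^{2D}<1+\alpha+\frac{\kappa(D+W)}{|\cE|}\sup_{\theta\in\mathbb C}\sum_{d\in\cE}\phi_d(\theta),
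\end{equation}
where $\phi_d(\theta)=1/\max\{1,\ \alpha|1-\theta\mu^{-d}|^2\}$.

b) If a causal law stabilizes $(D,\ldots,D)$, then $|\mu|^{2D}<1+\kappa D$.
\end{lemma}

\textbf{Proof.}
Fix $T=ND$ and replace $u_t$ by zero for $t\ge T$. Then $\mu^{-t}v^*x_t$ is eventually constant. Call its final value $Y$. The variable $\mu^TY$ equals $v^*x_T$ plus the contributions of the inputs in transit at time $T$, which are independent of the noises that will multiply them. Hence a stabilizing law satisfies
\begin{equation}\label{term}
|\mu|^{2ND}\,\E|Y|^2\to0\quad\text{as }N\to\infty .
\end{equation}

Step 1: Fix a linear law and a common latency $d$. By the \emph{response from $(s,j)$} we mean the closed-loop trajectory that starts with $x_s=b_j$ and has zero states and inputs before time $s$. It depends only on the noises at times $s$ and later. For $j\in\cJ$, evaluate $Y$ on this response and put
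\[
V_d(s,j)=\E|Y|^2/|\mu^{-s}v^*b_j|^2 .
\]
Thus $V_d(s,j)=1$ for $s\ge T$. Let $\bar u$ be the input of the same response with all noises set to zero, and let
\[
\rho_{t,i}=-\mu^{s-t-d-1}g_i(1/\mu)\,\frac{v^*b_i}{v^*b_j}\,\bar u^i_t,\quad i\in\cJ .
\]
The noise-free value of $Y/(\mu^{-s}v^*b_j)$ is $1-\sum_{t,i}\rho_{t,i}$.

The difference between the noisy and noise-free responses obeys the noisy closed-loop equations, with the additional forcing terms $b_i\omega^{i\tau}_{t+d+\tau}\bar u^i_t$. By linearity, it is the sum over $(t,i,\tau)$ of $\omega^{i\tau}_{t+d+\tau}\bar u^i_t$ times the response from $(t+d+\tau+1,i)$. These summands have zero mean. They are also orthogonal, because in a product of two of them an earliest noise factor is independent of the rest. Keeping only $i\in\cJ$ and $\tau=\tau_i$ gives
\begin{multline}\label{renew}
V_d(s,j)\ge\Big|1-\sum_{t,i}\rho_{t,i}\Big|^2\\
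+\sum_{t=s}^{T-1}\sum_{i\in\cJ}\frac{|\rho_{t,i}|^2}{\kappa_i}V_d(t+d+\tau_i+1,i).
\end{multline}
In particular, $V_d>0$ by backward induction on $s$.

Step 2: Define the nonincreasing sequence
\[
Z_d(r)=1+\sum_{t=r}^{T-1}\sum_{i\in\cJ}\frac{\kappa_i}{V_d(t+d+\tau_i+1,i)},
\]
which equals $1$ for $r\ge T$. For $r\ge s$, write $1-\sum_{t<r,i}\rho_{t,i}$ as $(1-\sum_{t,i}\rho_{t,i})+\sum_{t\ge r,i}\rho_{t,i}$. The Cauchy--Schwarz inequality and \eqref{renew} yield
\begin{equation}\label{cs}
\Big|1-\sum_{t<r,\,i}\rho_{t,i}\Big|^2\le V_d(s,j)\,Z_d(r).
\end{equation}
Up to time $s+D$, the state of the response is $A^{t-s}b_j$ for every $d\in\cE$. So $\bar u_t$ does not depend on $d$ for $t<s+D$, and
\[
\sum_{t<s+D,\,i}\rho_{t,i}=\theta_{s,j}\,\mu^{-d}
\]
with $\theta_{s,j}$ independent of $d$. Taking $r=s$ and $r=s+D$ in \eqref{cs}, we get
\begin{equation}\label{two}
\frac1{V_d(s,j)}\le\min\Big\{Z_d(s),\ \frac{Z_d(s+D)}{|1-\theta_{s,j}\mu^{-d}|^2}\Big\}.
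\end{equation}

Step 3: Put $G_d(k)=Z_d(kD)+\alpha Z_d((k+1)D)$. For $kD\le t<(k+1)D$ and $d\in\cE$, the time $s=t+d+\tau_j+1$ exceeds $(k+1)D$. It lies in an interval $I_{k,j}$ of $D+W$ integers that does not depend on $d$. By \eqref{two}, $1/V_d(s,j)\le\phi_d(\theta_{s,j})G_d(k+1)$. Therefore
\[
\frac{G_d(k)}{G_d(k+1)}\le1+\alpha+\sum_{j\in\cJ}\kappa_j\sum_{s\in I_{k,j}}\phi_d(\theta_{s,j}).
\]
Let $\Upsilon$ be the right side of \eqref{conv}. The arithmetic mean of these ratios over $d\in\cE$ is at most $\Upsilon$, and hence so is their geometric mean. Multiply over $k<N$ and use $G_d(N)=1+\alpha$. For some $d\in\cE$,
\[
1/V_d(0,j)\le Z_d(0)\le G_d(0)\le(1+\alpha)\Upsilon^N .
\]
Since $\cE$ is finite, \eqref{term} with $x_0=b_j$ forces $|\mu|^{2D}<\Upsilon$. This proves a).

Step 4: For $d=D$, the first bound in \eqref{two} gives $Z_D(kD)\le(1+\kappa D)Z_D((k+1)D)$. So $V_D(0,j)\ge(1+\kappa D)^{-N}$ for every linear law. The conditional mean of $|Y|^2$ at time $T$ is a nonnegative quadratic form in $(x_T,u_{T-1},\ldots,u_{T-D-q})$. Backward dynamic programming preserves such forms and admits a linear minimizer at each step. The lower bound thus holds for every causal law, and \eqref{term} proves b).
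\ok

\begin{theorem}\label{thm:nec}
Under Assumptions 1--2, there are $C,h_0,\Delta_0>0$ with the following property. If $\Delta\le\Delta_0$, $h\ge h_0$, $\Delta\cD\subset[h-1,h]$, and a linear law stabilizes $\cD$, then
\[
\Lambda(\cD,h)\le Ch .
\]
\end{theorem}

\textbf{Proof.}
Write $\cN=\cN(\cD,h)$. A greedy covering yields at least $\cN$ points of $\Delta\cD$ with gaps larger than $e^{-ah}$. At least $\cN/C$ of them lie in one interval of length $1/(2|\lambda|)$. Let $\cE$ be the corresponding delays, $D=\min\cE$ and $D+W=\max\cE$.

The numbers $z_d=\lambda\Delta(d-D)$ lie in the disc $|z|\le1/2$. On this disc $|e^z|\le2$ and $|e^z-e^{z'}|\ge|z-z'|/3$. Given $\theta$, let $d^*\in\cE$ minimize $|e^{z_d}-\theta\mu^{-D}|$. The triangle inequality gives
\[
|1-\theta\mu^{-d}|\ge\tfrac14|e^{z_d}-e^{z_{d^*}}|\ge\tfrac1{12}a\Delta|d-d^*| .
\]
Take $\alpha=|\mu|^{2D}/2\ge e^{2a(h-1)}/2$. The $k$th element of $\cE$ on either side of $d^*$ then has $\phi_d(\theta)\le C/k^2$. So the supremum in \eqref{conv} is at most $C$. Choose $h_0$ with $e^{2a(h_0-1)}\ge4$. Since $D+W\le h/\Delta$, inequality \eqref{conv} gives $e^{2a(h-1)}/4\le Ch/(\Delta\cN)$.
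\ok

\subsection{Sufficient Stabilization Criterion}

The next criterion applies to any set of delays in $[0,h]$.

\begin{theorem}\label{thm:suf}
Under Assumptions 1--2, for every $\eta\in(0,1)$ there is $\Delta_0>0$ with the following property. If $\Delta\le\Delta_0$, $\Delta\cD\subset[0,h]$ and
\[
\Lambda(\cD,h)\le\Delta^\eta ,
\]
then a finite-dimensional periodic linear law stabilizes $\cD$, and the second moments decay exponentially.
\end{theorem}

\textbf{Proof.} See Appendix \ref{app:suf}. \ok

\begin{remark}
For an arbitrary set of delays in $[h-1,h]$ with $h\ge h_0$, the two theorems place the threshold at $\Lambda=\Delta^{o(1)}$. A single delay has $\cN=1$. At this precision, not knowing the delay costs a linear law the factor $\cN(\cD,h)$.
\end{remark}

\begin{remark}
The law of Theorem \ref{thm:suf} uses very small probes, large decoding gains and a long period. It shows that the limit is attained. We make no claim about its transients or its sensitivity to measurement noise.
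\end{remark}

\section{Application}

We now turn to the delay margins. Two comparison results describe the classes of laws on either side of the linear one. The second is a discrete-time counterpart of the limitation found in \cite{middleton}, and it does not use the noise.

\begin{lemma}\label{lem:nl}
For every $\eta\in(0,1)$ and all small $\Delta$, if $\Delta e^{2ah}\le\Delta^\eta$, then one causal law stabilizes $\N_{[0,\lfloor h/\Delta\rfloor]}$.
\end{lemma}

\begin{lemma}\label{lem:ti}
If $m=1$ and $a\Delta\le1$, then $D_{\rm ti}\le C_*/(a\Delta)$ for an absolute constant $C_*$.
\end{lemma}

\textbf{Proof.} See Appendices \ref{app:nl} and \ref{app:ti}. \ok

\begin{theorem}\label{thm:margin}
Under Assumptions 1--2, as $\Delta\to0$,
\[
D_{\max}\sim D_{\rm nl}\sim\frac{\ln(1/\Delta)}{2a\Delta},\qquad
D_{\rm lin}\sim\frac{\ln(1/\Delta)}{3a\Delta}.
\]
In particular, $D_{\rm lin}/D_{\max}\to2/3$. If $m=1$, then also $D_{\rm ti}/D_{\max}\to0$.
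\end{theorem}

\textbf{Proof.}
Fix $c\in(0,1)$. Put $h=(c/a)\ln(1/\Delta)$ and $D=\lfloor h/\Delta\rfloor$, so that $e^{-ah}=\Delta^c$. Let $\Delta$ be small.

If $c>1/2$, then $|\mu|^{2D}\sim\Delta^{-2c}$ exceeds $1+\kappa D$, and Lemma \ref{lem:conv} b) gives $D_{\max}<D$. If $c<1/2$, Lemma \ref{lem:nl} gives $D_{\rm nl}\ge D$.

Next, $\Lambda(\N_{[0,D]},h)\le(h+1)\Delta^{1-3c}$. If $c<1/3$, Theorem \ref{thm:suf} gives $D_{\rm lin}\ge D$. The subset $\cD=\{d:h-1\le\Delta d\le h\}$ has $\cN(\cD,h)\ge\Delta^{-c}/C$, so $\Lambda(\cD,h)\ge\Delta^{1-3c}/C$. If $c>1/3$, Theorem \ref{thm:nec} gives $D_{\rm lin}<D$.

The last assertion follows from Lemma \ref{lem:ti}.
\ok

The criteria also tell how well the latency must be known for a linear law to recover the full margin.

\begin{corollary}
Fix $\delta\in[0,1]$ and $c>0$. Let $h=(c/a)\ln(1/\Delta)$ and $\cD=\{d:h-\Delta^\delta\le\Delta d\le h\}$. For all small $\Delta$, some linear law stabilizes $\cD$ if
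\[
c<\min\Big\{\frac12,\ \frac{1+\delta}3\Big\},
\]
and none does if the reverse strict inequality holds.
\end{corollary}

\textbf{Proof.}
For $c\le1$, the quantity $\Lambda(\cD,h)$ is within constant factors of $\max\{\Delta^{1-2c},\Delta^{1+\delta-3c}\}$. For $c>1$, it is at least $\Delta^{1-2c}$. Apply Theorems \ref{thm:nec} and \ref{thm:suf}.
\ok

Thus an uncertainty of one time unit already costs the whole third. An uncertainty of $\Delta^{-1/2}$ samples costs nothing to leading order.

\section{Examples}

\begin{example}
Take the linearized inverted pendulum
\[
F=\begin{bmatrix}0&1\\a^2&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Send its input over two independent paths with delays $d$ and $d+1$ and with any loss probabilities in $(0,1)$. By Theorem \ref{thm:margin}, the tolerable range of $\Delta d$ is asymptotic to $\ln(1/\Delta)/(2a)$ for nonlinear laws and to $\ln(1/\Delta)/(3a)$ for linear laws. By Lemma \ref{lem:ti}, it stays bounded for the laws \eqref{ti}. \ok
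\end{example}

\begin{example}
Lemma \ref{lem:conv} also gives bounds at a fixed sampling period. Let
\[
x_{t+1}=\mu x_t+(1+\omega_t)u_{t-d},\qquad \mu=e^{\Delta},
\]
with $\Delta=10^{-4}$ and $\sigma=10^{-3}$. The criterion $\sigma^2\mu^{2d}(\mu^2-1)<1$ of \cite{tan} shows that each $d\le111\,000$ is stabilized by its own predictor.

Take $D=10^5$, $W=3000$, $\cE=\N_{[D,D+W]}$ and $\alpha=10^8$. Here $\kappa=10^6$. Let $d^*$ be the point of $[D,D+W]$ nearest to $\log_\mu|\theta|$. Then $|1-\theta\mu^{-d}|\ge e^{-0.3}\Delta|d-d^*|$, so $\sum_d\phi_d(\theta)\le1+4e^{0.3}<6.4$. The right side of \eqref{conv} is below $3.3\times10^8$, while the left side is $e^{20}>4.8\times10^8$. Hence no linear law stabilizes all delays from $100\,000$ to $103\,000$. \ok
\end{example}

\section{Conclusion}

For fast-sampled plants with independent multi-path input channels, we have found the leading term of the range of latencies that one law can stabilize. Nonlinear feedback loses nothing against a controller that knows the latencies, and linear feedback loses exactly one third. Our results do not give the exact margins at a fixed sampling period. Nor do they determine the margins when relative path delays are unknown or when several inputs share one noise.

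\appendices
\section{Proof of Theorem \ref{thm:suf}}\label{app:suf}

Put $D=\lfloor h/\Delta\rfloor$. Since $\cN\ge1$, we have $e^{ah}\le\Delta^{-1/2}$, and so $h\le C\ln(1/\Delta)$. In the appendices, constants may depend on $\eta$ and on an integer $K$ chosen in Step 5. We write $X\lesssim X'$ for $X\le C\ln^C(1/\Delta)\,X'$. All estimates hold for small $\Delta$, uniformly in $h$ and $\cD$.

\emph{Step 1: Reduction to one input.} It suffices to prove the following claim.

\emph{Claim.} Let $m=1$, let $(F,b)$ be controllable, and let all eigenvalues of $F$ have real part at most $a$. Then there are $T\ge D+q$ and a linear rule that computes $u_t$, $t<T$, from $x_0,y_0,\ldots,y_{t-1}$, with two properties. The input vanishes during the last $D+q$ steps. With zero initial inputs, $\|x_T\|\le|x_0|/2$ for every $d\in\cD$.

Indeed, keep inputs whose vectors $b_j$ form a basis of the range of $B$, and set the others to zero. With zero initial inputs, each remaining $y^j_t$ is a linear function of $x_{t+1}-Ax_t$. Let $\mathcal R_j$ be the reachable subspace of $(F,b_j)$ and let $\mathcal R_0$ be the stable subspace of $F$. These subspaces span $\R^n$. So there are linear maps $\Pi_j$ into $\mathcal R_j$ whose sum is the identity.

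Then $x_t=A^t\Pi_0x_0+\sum_jx^j_t$, where $x^j_0=\Pi_jx_0$ and $x^j_{t+1}=Ax^j_t+b_jy^j_t$. Apply the rule of the claim repeatedly to each $x^j$. At a large common multiple $T^*$ of the horizons, $\|x_{T^*}\|\le|x_0|/2$ for all latency vectors in $\cD^m$, and all channels are empty. Restart from the measured state every $T^*$ steps. Nonzero initial inputs affect only the first period, after which the state has a finite second moment. This proves the theorem, given the claim.

We now prove the claim and drop the index $j$.

\emph{Step 2: Parameters and designs.} Fix $\vartheta\in(0,1]$ so small that $(e^{\vartheta F},b)$ is controllable and $e^{\vartheta|F|}\le3/2$. Put
\[
\ell=\lfloor\vartheta/\Delta\rfloor,\quad R=\lceil16/\eta\rceil+1,\quad \xi=\Delta^{\eta/3}e^{-ah}.
\]
Choose distinct primes $p_1,\ldots,p_n\ge K$ such that $g$ vanishes at no $p_i$th root of unity. This is possible because $g(1)\ne0$ and $g$ has finitely many zeros.

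Let $w$ be the least multiple of $p_1\cdots p_n$ with $w\ge\xi/\Delta$. Then $w\ge\Delta^{-1/6}\ge q$. Set
\[
L=\lceil8D/\ell\rceil+1,\qquad w_k=L^kKw,\quad 0\le k\le R .
\]
For an offset $o\in\N_{[0,w_0-1]}$, the level-$k$ \emph{cell} of $d$ is $c_k(d)=\lfloor(d+o)/w_k\rfloor$. Let $\cC_k=c_k(\cD)$. Each level-$k$ cell lies in one level-$(k+1)$ cell, its parent.

The delays covered by one interval of length $e^{-ah}$ meet at most $\Delta^{-\eta/3}+2$ cells of level $0$. Hence $|\cC_k|\le M$, where $M=\lceil3\Delta^{-\eta/3}\cN(\cD,h)\rceil$. The definitions and the hypothesis on $\Lambda$ give
\begin{equation}\label{small}
\Delta w_k\lesssim\xi,\qquad \Delta M\le4\xi^2 .
\end{equation}
In particular, $w_k\le\ell/16$.

A \emph{design} is a pair $(o,Q)$, where $Q$ is one of the first $KM\lceil\log_2(D+2)\rceil$ primes. Chebyshev's estimate gives $Q\lesssim M$. The design is \emph{good} for $d\in\cD$ if
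\begin{itemize}
\item[(i)] $(d+o)\bmod w_0<w_0-2w$;
\item[(ii)] no $p_i$ divides $d+o$;
\item[(iii)] no other element of $\cC_0$ is congruent to $c_0(d)$ modulo $Q$.
\end{itemize}
Conditions (i) and (ii) fail for at most fractions $2/K$ and $n/K$ of the offsets. A nonzero difference of two elements of $\cC_0$ has at most $\log_2(D+2)$ prime factors. So, for each offset, (iii) fails for at most a fraction $1/K$ of the primes. For each $d$, at most a fraction $(n+3)/K$ of the designs are therefore not good.

\emph{Step 3: The linear rule of one design.} The rule runs for rounds $k=0,\ldots,R-1$, followed by one round of zero input. Each round has length
\[
P=P_0+n\ell,\qquad P_0=D+2\ell .
\]
In this step, time is counted from the start of the round. The controller stores a vector $e_k\in\R^n$ and, for every $c\in\cC_k$, a vector $r_k(c)\in\R^n$. Initially $e_0=x_0$ and $r_0(c)=0$. The vector $e_k$ is the part of $x_0$ not yet handed to a cell, and $r_k(c)$ is the part of the state that cell $c$ has to cancel. The input is the sum of a probe and of corrections.

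\emph{Probe.} Let $\chi_i(s)=1-p_i$ if $p_i$ divides $s$, and $\chi_i(s)=1$ otherwise. Let $\chi$ be the column vector with entries $\chi_i$. By the choice of $p_i$, there is a real $p_i$-periodic sequence $\psi_i$ with
\begin{equation}\label{psi}
\sum_\tau\beta_\tau\psi_i(t-\tau)=-\chi_i(t).
\end{equation}
Both $\chi_i$ and $\psi_i$ have zero mean over a period. Put
\[
\cT=\{lQw_0+t:\ 0\le l<\lceil\ell/(Qw_0)\rceil,\ 0\le t<w\}.
\]
Then $\cT\subset[0,\ell+w)$, and $1/|\cT|\le KQ/\ell\lesssim\xi^2$ by \eqref{small}. At each $t\in\cT$ send
\[
\gamma\sum_{i=1}^n\psi_i(t)e_k^i,\qquad \gamma=\Delta^{R+5},
\]
where $e_k^i$ is the $i$th entry of $e_k$.

A time $s\in[0,P_0)$ is \emph{assigned} to $c\in\cC_{k+1}$ if exactly one cell of $\cC_0$ is congruent to $\lfloor(s+o)/w_0\rfloor$ modulo $Q$, and this cell lies in $c$. Define
\[
\hat e_k(c)=\frac1{\gamma|\cT|}\sum_{s\text{ assigned to }c}\chi(s+o)\,y_s .
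\]

\emph{Corrections.} Let $S=\lfloor\ell/|\cC_{k+1}|\rfloor$ and $U=\lfloor S/2\rfloor$. Since $|\cC_{k+1}|\le D/w_{k+1}+2$, we have $4w_k|\cC_{k+1}|\le4D/L+8w_k\le\ell$. Together with \eqref{small}, this gives
\begin{equation}\label{slot}
S\ge4w_k,\qquad 1/U\le CM/\ell\lesssim\xi^2 .
\end{equation}
Give the cells $c\in\cC_{k+1}$ the distinct numbers $\nu_c=0,S,2S,\ldots$. The \emph{slots} of $c$ are the intervals $P_0+i\ell+\nu_c+[0,S)$, $0\le i<n$. All slots are disjoint and lie in $[P_0,P)$. Put
\[
H_c=A^{\ell-1-\nu_c}g(A^{-1})\Big(\frac1U\sum_{t=0}^{U-1}A^{-t}\Big)\mathcal K ,
\]
where $\mathcal K=[A^{(n-1)\ell}b\ \cdots\ A^\ell b\ \ b]$. As $\Delta\to0$, $\mathcal K$ tends to an invertible matrix and $g(A^{-1})\to g(1)I$. The other two factors are within $1/2$ of $I$. Thus $|H_c^{-1}|\le C$.

For each $c'\in\cC_k$, let $c$ be its parent and let $\hat d$ be the least element of $\cD$ in $c'$. Compute
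\begin{equation}\label{amp}
(f_0,\ldots,f_{n-1})^{\top}=-H_c^{-1}A^Pr_k(c').
\end{equation}
For each $i$, send $f_i/U$ at the times $P_0+i\ell+\nu_c-\hat d+[0,U)$. These times lie in the current round.

\emph{Update.} At the end of the round, set $e_{k+1}=e_k-\sum_c\hat e_k(c)$ and
\begin{multline}\label{upd}
r_{k+1}(c)=A^P\sum_{c'\text{ in }c}r_k(c')+\sum_{s\text{ in slots of }c}A^{P-1-s}b\,y_s\\
+A^{(k+1)P}\hat e_k(c),
\end{multline}
where $c'$ ranges over $\cC_k$. All these operations are linear and causal, and none uses the true delay.

\emph{Step 4: Good designs contract.} Let the design be good for $d$, and let $|x_0|=1$. We show by induction that the channel is empty at the start of round $k$ and that $r_k(c)=0$ for $c\ne c_k(d)$. Write $r_k=r_k(c_k(d))$.

Assume this for $k$. The probe arrives at the times $s=t+d+\tau<P_0$, with $t\in\cT$. By (i), $\lfloor(s+o)/w_0\rfloor\equiv c_0(d)\pmod Q$. By (iii), all these times are assigned to $c_{k+1}(d)$.

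Only the cell $c_k(d)$ sends a nonzero correction. For this cell $0\le d-\hat d<w_k$, and $w_k+U+q\le S$ by \eqref{slot}. So the correction arrives entirely within the slots of $c_{k+1}(d)$. At all other times $y_s=0$. This completes the induction.

The set $\cT$ is equidistributed modulo $p_1\cdots p_n$. By the Chinese remainder theorem,
\[
\frac1{|\cT|}\sum_{t\in\cT}\sum_\tau\beta_\tau\psi_{i'}(t)\,\chi_i(t+d+\tau+o)
\]
vanishes for $i\ne i'$. For $i=i'$, it equals $-\sum_\tau\beta_\tau\psi_i(-d-o-\tau)$, which is $1$ by \eqref{psi} and (ii). Given the past, $\hat e_k(c_{k+1}(d))$ therefore has mean $e_k$. Its error is a sum of $(q+1)|\cT|$ independent centered terms, each with second moment at most $C|e_k|^2/|\cT|^2$. Hence
\begin{equation}\label{e}
\|e_{k+1}\|\lesssim\xi\|e_k\| .
\end{equation}

By the definition of $H_c$ and by \eqref{amp}, the slot sum in \eqref{upd} has conditional mean $-A^{\hat d-d}A^Pr_k$. Its conditional variance is at most $C|A^Pr_k|^2/U$. Also $|I-A^{\hat d-d}|\le C\Delta(d-\hat d)$. So the first two terms of \eqref{upd} together have norm at most
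\begin{equation}\label{r}
C\big(\Delta(d-\hat d)+U^{-1/2}\big)\|A^Pr_k\|\lesssim\xi\|A^Pr_k\| .
\end{equation}

Let $\Theta=\max_{0\le t\le P}|A^t|$. Since $\Delta P\le h+n+2$, we have $1\le\Theta\lesssim e^{ah}$. Thus $\Theta\le\Delta^{-1}$ and $\Theta\xi\lesssim\Delta^{\eta/3}$. With $\epsilon=\Delta^{\eta/4}$, inequalities \eqref{e} and \eqref{r} give
\[
\Theta^k\|e_k\|\le\epsilon^k,\qquad
\|r_{k+1}\|\le\epsilon\|r_k\|+2\Theta\epsilon^k .
\]
It follows that $\|r_R\|\le2R\Theta\epsilon^{R-1}$.

Now count time from the start of round $0$. Comparing \eqref{upd} with the plant equation gives
\[
x_{RP}=A^{RP}e_R+r_R+\pi ,
\]
where $\pi$ is the total effect of the probes on the plant. As $P\le\Delta^{-2}$, we have $\|\pi\|\le C\gamma P\Theta^R\le C\Delta^3$. Moreover $\epsilon^{R-1}\le\Delta^4$. After the final silent round,
\begin{equation}\label{good}
\|x_{(R+1)P}\|\le C\Delta^2\le\Delta .
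\end{equation}

\emph{Step 5: Cycling through the designs.} Consider any design and any $d\in\cD$. The round length and the number of stored vectors are at most $\Delta^{-2}$. All coefficients in Step 3 are at most $\Delta^{-2R-6}$, once $\Delta$ is small in terms of $K$. The inputs of a round are fixed at its start. Also $\|y_s\|\le C\max_{t\le s}\|u_t\|$, because the noises at time $s$ are independent of these inputs.

Each round thus increases the largest norm of all signals by at most a fixed power of $1/\Delta$. Consequently
\begin{equation}\label{bad}
\|x_{(R+1)P}\|\le\Delta^{-C_1}|x_0| ,
\end{equation}
where $C_1$ depends on $R$ but not on $K$. The silent round empties the channel, since $P\ge D+q$.

Choose $K\ge2(n+3)(C_1+1)$. Run all the designs one after another, each started from the current state. Let $N$ be their number and $T=N(R+1)P$. Different runs use independent noises. By \eqref{good} and \eqref{bad}, for every $d\in\cD$,
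\[
\|x_T\|\le\Delta^{N-(C_1+1)(n+3)N/K}|x_0|\le\Delta^{N/2}|x_0| .
\]
This proves the claim. \ok

\section{Proof of Lemma \ref{lem:nl}}\label{app:nl}

Step 1 of Appendix \ref{app:suf} also applies to nonlinear rules whose inputs grow at most linearly with their arguments. It is therefore enough to prove its claim for such a rule, with $\cD=\N_{[0,D]}$. Keep $D,\ell,P,R,\Theta$ as defined there, and now let $w=\lfloor\Delta^{-1/2}\rfloor$.

In a first round, send $u_t=|x_0|$ for $0\le t<w$. Let $s_0$ be the first time in this round with $y_{s_0}\ne0$. Let $\hat d$ be the point of $\N_{[0,D]}$ nearest to $s_0-w$, and put $\hat d=0$ if there is no such time. In each of the next $R$ rounds, send the correction \eqref{amp} with this $\hat d$, with $S=\ell$ and $\nu_c=0$, and with the current state in place of $r_k(c')$. End with a silent round.

By homogeneity we may take $|x_0|=1$. The variables $y_s$, $d+q\le s<d+w$, are independent, with mean $g(1)$ and variance $\sigma^2=\sum_\tau\sigma_\tau^2$. By the Cauchy--Schwarz inequality, each is nonzero with probability at least $g(1)^2/(g(1)^2+\sigma^2)$. The event $\mathcal B$ that all of them vanish thus has probability at most $Ce^{-w/C}$.

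After the first round, the state has norm at most $C\Theta w\le\Delta^{-2}$. Outside $\mathcal B$ we have $0\le d-\hat d\le w$. By the left side of \eqref{r}, each correction round then multiplies the norm by at most $C\Theta\Delta^{1/2}\le\Delta^{\eta/4}$. So the complement of $\mathcal B$ contributes at most $\Delta^{R\eta/4-3}\le\Delta$ to the final norm.

The other $y_s$ of the first round, and all later noises, are independent of $\mathcal B$. The argument for \eqref{bad} bounds the final norm, conditional on $\mathcal B$, by $\Delta^{-C}$. The contribution of $\mathcal B$ is therefore at most $\Delta^{-C}e^{-w/C}$, which tends to zero. \ok

\section{Proof of Lemma \ref{lem:ti}}\label{app:ti}

We use two classical theorems \cite{schiff}. By Montel's theorem, the meromorphic functions on the unit disc that omit $0,1,\infty$ form a normal family. By Marty's theorem, $|\varphi'(0)|/(1+|\varphi(0)|^2)$ is bounded on every normal family.

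Let the law \eqref{ti} stabilize $\N_{[0,D]}$. There are polynomials $f$ and $\tilde f$, independent of $d$, with
\[
\det\begin{bmatrix}I-zA&-z^{d+1}g(z)b\\-K_0&1-\sum_{\tau\ge1} K_\tau z^\tau\end{bmatrix}=f(z)+z^d\tilde f(z),
\]
where $f(0)=1$ and $f(1/\mu)=0$. A zero with $0<|z|<1$ would give a growing solution $z^{-t}(x,u)$ of the mean dynamics. So there is no such zero for $d\le D$.

Put $d=\lfloor D/2\rfloor$. We may assume $d\ge\lceil1/(a\Delta)\rceil$, since otherwise the bound holds. The function $\Phi=-z^d\tilde f/f$ has a pole at $1/\mu$ and a zero of order at least $d$ at the origin. Moreover $\Phi(z)\ne z^k$ whenever $0<|z|<1$ and $|k|\le d$.

Let $z_1$ be a point of least modulus with $|\Phi(z_1)|=1$. Write $|z_1|=e^{-\varrho}$, so that $\varrho>a\Delta$. The Schwarz lemma gives $|\Phi(z)|\le|z/z_1|^d$ for $|z|\le|z_1|$. Hence $|z_1\Phi'(z_1)|\ge d$.

Let $k=\lceil1/\varrho\rceil\le d$. For $|\zeta|<1$, put $z=z_1e^{\varrho\zeta/2}$, $\varphi(\zeta)=\Phi(z)$ and $\varepsilon(\zeta)=z^k$. Then $|\varepsilon|\le e^{-1/2}$, and $\Psi=(\varphi-\varepsilon)/(1-\varepsilon\varphi)$ omits $0,1,\infty$. All such $\Psi$ form a normal family, and so do all holomorphic $\varepsilon$ with this bound. Since $|1-\varepsilon^2|\ge1-e^{-1}$, the functions $\varphi=(\Psi+\varepsilon)/(1+\varepsilon\Psi)$ form a normal family too. This family does not depend on the plant or the law. Marty's theorem now bounds $\varrho d/2\le|\varphi'(0)|$ by an absolute constant. As $\varrho>a\Delta$, the lemma follows. \ok

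\end{document}
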